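\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\n}{\mathbf n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ploc}{\Phi_{\rm loc}}
\newcommand{\el}{\mathbf 1_{\rm ell}}

\title{Universal Parametric Level Correlations of the\\ Anderson Ring in the Localized Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

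\begin{abstract}
We study the flux dependence of the levels of a one-channel Anderson ring of $N$ sites, as $N\to\infty$ at fixed disorder. The site energies are independent, with any common density of compact support and bounded variation, and the energy lies at distance less than $2$ from that support. We prove that the normalized, disorder-averaged correlation of level velocities converges to a function $\Ploc(\ph)$ that depends neither on the energy nor on the disorder. This function is not $\cos\ph$. It is the correlation function of a limiting ring built from a gamma process and a L\'evy process on the circle. It has a $|\ph|^3$ singularity at the origin, and its coefficients of second and third order are found in closed form. For every flux-averaged absolute moment of the velocity of order greater than one we obtain the sharp asymptotics, of the form $N^{1/6}\exp(-c_1N-c_2N^{1/3})$, and an explicit universal profile in the flux.
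\end{abstract}

\section{Introduction}

The subject of this paper is the response to an Aharonov--Bohm flux of a disordered ring that is much longer than its localization length. The ring is described by the Anderson model, a periodic band matrix with one channel:
\begin{equation}\label{model}
(H(\ph)\psi)_j=\psi_{j+1}+\psi_{j-1}+v_j\psi_j,\qquad \psi_{j+N}=e^{i\ph}\psi_j .
\end{equation}
\emph{Throughout, the $v_j$ are independent, with a common density of compact support and bounded variation that does not depend on $N$.} A box distribution of any width is an example. Energies are taken in the open set
\[
\mathcal O=\{E:\ {\rm Prob}(|E-v_j|<2)>0\},
\]
whose closure is the spectrum of the infinite chain.

Let $\eps_k(\ph)$ be the ordered eigenvalues. We consider the velocity autocorrelation at energy $E$, and the moments of the velocity tested against a function $f$ of the flux:
\begin{align}
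C_N(\ph,E)&=\Big\langle\sum_k\overline{\delta(E-\eps_k(\theta))\,\eps_k'(\theta)\,\eps_k'(\theta+\ph)}\Big\rangle,\label{corr}\\
V_{N,p}[f]&=\Big\langle\sum_k\overline{\delta(E-\eps_k(\theta))\,|\eps_k'(\theta)|^{1+p}f(\theta)}\Big\rangle .\label{mom}
\end{align}
Brackets stand for the disorder average and the bar for the mean over $\theta\in[0,2\pi)$. The integration over $\theta$ removes the delta function, so both quantities are defined at every $E$.

Since the work of Edwards and Thouless \cite{ET}, such quantities have served as spectral measures of conductance \cite{AM}. For metallic samples, Szafer, Simons and Altshuler \cite{SA} found that the velocity correlation is universal once the flux is rescaled. Smolyarenko and Simons \cite{SS} later gave an exact scheme for computing it in the unitary class.

Guarneri, \.Zyczkowski, Zakrzewski, Molinari and Casati \cite{G} traced the small-$\ph$ behaviour of the correlation to the branch points of the levels at complex flux. For an Aharonov--Bohm ring they predicted a $|\ph|^3$ singularity, that is, an $n^{-4}$ Fourier tail. They also followed periodic band matrices numerically into the localized regime, and made two observations there. The $n^{-4}$ tail persists. At the same time the higher harmonics lose weight, from which they concluded that $C(\ph)/C(0)$ tends to $\cos\ph$. A cosine is also what one expects from a localized state that tunnels once around the ring.

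The difficulty in the localized regime is that the averages are dominated by rare samples. For a weakly disordered one-channel ring, Dorokhov \cite{Dor} and Kolokolov \cite{Kol} computed the mean absolute current. This is the case $p=0$ of (\ref{mom}), the only one in which the velocity cancels against the delta function. Titov, Braun and Fyodorov \cite{TBF} obtained negative moments of the level curvature, and left the behaviour of its higher positive moments open. We know of no earlier determination of (\ref{corr}), or of (\ref{mom}) with $p>0$, in this regime.

We solve both problems for the model (\ref{model}). The size of the moments is expressed through the generalized Lyapunov exponent
\begin{equation}\label{Lam}
\Lambda(q)=\lim_{n\to\infty}\frac1n\log\big\langle|T_n\cdots T_1x|^q\big\rangle,\qquad
T_j=\begin{pmatrix}E-v_j&-1\\1&0\end{pmatrix},\quad x\ne0 .
\end{equation}
As recalled in Section III, $\Lambda(-1)<0<\Lambda''(-1)$. The universal quantities are expressed through the numbers
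\begin{equation}\label{Psi}
\Psi_m=2\Big(1+\frac13+\dots+\frac1{2|m|-1}\Big),\qquad \Psi_0=0 .
\end{equation}
The limits below are uniform for $E$ in compact subsets of $\mathcal O$.

\begin{theorem}\label{T1}
For every $p>0$ there is $A_p(E)>0$ such that, as $N\to\infty$,
\[
V_{N,p}[1]=(A_p(E)+o(1))\,N^{1/6}\exp\Big(N\Lambda(-1)-\frac32\big(4\pi^2p^2\Lambda''(-1)N\big)^{1/3}\Big).
\]
For every continuous $2\pi$-periodic $f$, the ratio $V_{N,p}[f]/V_{N,p}[1]$ tends to $\overline{f\mathcal K_p}$, where
\begin{equation}\label{prof}
\mathcal K_p(\theta)=\frac{2\sin^2\theta}{1-e^{-2p}}\Big(1+2\sum_{m\ge1}e^{-p\Psi_m}\cos2m\theta\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
The ratio $C_N(\ph,E)/C_N(0,E)$ converges, uniformly in $\ph$, to the function $\Ploc(\ph)$ defined in (\ref{Phi}). This function depends neither on $E$ nor on the distribution of the disorder.
\end{theorem}

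\begin{theorem}\label{T3}
The function $\Ploc$ is twice continuously differentiable. With $\gamma_{\rm E}$ denoting Euler's constant,
\[
\Ploc(\ph)=1-\Big(\frac{11}{48}+\frac{\coth1}{4}\Big)\ph^2+\frac{2e^{-\gamma_{\rm E}}}{9\pi(1-e^{-2})}\,|\ph|^3+o(|\ph|^3)\qquad(\ph\to0).
\]
\end{theorem}

By uniformity, the same $\Ploc$ results if $C_N$ is first integrated over a compact energy interval in $\mathcal O$. The localized Anderson ring therefore has a universal correlation function of its own, with no rescaling of the flux. The singularity predicted in \cite{G} survives in the limit, and the cosine law fails. The two coefficients in Theorem \ref{T3} are about $0.557$ and $0.046$, against $0.5$ and $0$ for a cosine. The many-channel matrices simulated in \cite{G} are not covered by our proofs.

The following picture may help in reading the proofs. In the samples that dominate, the logarithm of the intensity of the Bloch wave performs a walk confined to an interval of length of order $N^{1/3}$. Visits to the upper end are resonant wells, which carry the norm. Visits to the lower end are bottlenecks, across which the phase jumps. Several wells and several bottlenecks of comparable importance occur together, as in the necklace states of Pendry \cite{Pen}. The exponent $1/3$ is of Lifshitz type. The same confinement mechanism was found by Dean et al.\ \cite{Dean} for the moments of the diffusion coefficient in a periodic Sinai landscape.

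In Section II the problem is rewritten as a random walk on $SL_2(\R)$, and the limiting ring is defined. Section III analyzes the transfer operator of the confined walk. The three theorems are proved in Section IV. Two auxiliary lemmas are proved in the Appendix.

\section{Floquet Analysis}

Let $G=SL_2(\R)$, let $k_\theta$ be the rotation by $\theta$, and put $J=k_{\pi/2}$ and $\n_\xi=(\cos\xi,\sin\xi)^T$. Let $M=T_N\cdots T_1$ and $D(E)=\tr M$. We use the standard facts of Floquet theory. The polynomial $D-y$ has only real zeros when $|y|\le2$. The levels solve $D(\eps_k(\ph))=2\cos\ph$. Each level is even in $\ph$ and strictly monotone on $[0,\pi]$, and the bands that they sweep have disjoint interiors.

The energy $E$ is interior to a band exactly when $M$ is elliptic, $|\tr M|<2$. We write $\el$ for the indicator of this event. In that case $M=g_0k_\theta g_0^{-1}$ with $g_0\in G$ and a unique $\theta\in(0,2\pi)\setminus\{\pi\}$. The matrix $g_0$ is unique up to a rotation on the right, which we choose uniformly at random. Put
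\begin{equation}\label{walk}
g_j=T_jg_{j-1},\qquad\text{so that}\qquad g_N=g_0k_\theta .
\end{equation}
The rows of $g_j$ are $y_{j+1}^T$ and $y_j^T$, where $y_j\in\R^2$ collects the real and imaginary parts of a Bloch wave. Its squared norm is
\begin{equation}\label{S}
S=\sum_{j=1}^N|y_j|^2=\sum_{j=0}^{N-1}\tfrac12\tr g_j^Tg_j\ \ge N .
\end{equation}

Replacing $E$ by $E+z$ turns $T_j$ into $g_j(1-zJy_jy_j^T)g_{j-1}^{-1}$. Since $(Jyy^T)^2=0$, each factor can be split into two equal halves. Moving one half around the trace gives
\begin{equation}\label{D}
D(E+z)=\tr\big[k_\theta L_{N-1}\cdots L_0\big],\qquad
L_j=\big(1-\tfrac z2Jy_{j+1}y_{j+1}^T\big)\big(1-\tfrac z2Jy_jy_j^T\big).
\end{equation}
The two rank-one matrices $\frac12yy^T$ in $L_j$ add up to $\frac12g_j^Tg_j$. Encoding a spectral problem by such a path follows the idea of Valk\'o and Vir\'ag \cite{VV}. From (\ref{D}),
\begin{equation}\label{Dbound}
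D'(E)=S\sin\theta,\qquad |D(E+z)-D(E)|\le2(e^{|z|S}-1).
\end{equation}
The level $\eps$ whose band contains $E$ therefore has $\eps(\pm\theta)=E$ and $\eps'(\theta)=-2/S$. Performing the flux average in (\ref{corr}) and (\ref{mom}), we get
\begin{align}
V_{N,p}[f]&=\frac1{2\pi}\big\langle\el\,(2/S)^p\,(f(\theta)+f(-\theta))\big\rangle,\label{Vell}\\
C_N(\ph,E)&=\frac1{2\pi}\Big\langle\el\,\frac2S\,\frac{\eps'(\theta+\ph)+\eps'(\theta-\ph)}{\eps'(\theta)}\Big\rangle.\label{Cell}
\end{align}

The ratio in (\ref{Cell}) is controlled by a deterministic estimate. Its lower half is essentially a lemma of Last \cite{Last}.

\begin{lemma}\label{band}
A level whose band has width $W$ satisfies $\frac16|\sin\ph|\le|\eps'(\ph)|/W\le3$ for $\ph\notin\pi\Z$.
\end{lemma}

\begin{proof}
Put $E=\eps(\ph)$. Somewhere in the band, $D$ differs from $D(E)$ by at least $2$. By (\ref{Dbound}), $WS\ge\log2$, which gives the upper bound.

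The function $\log|(D(z)-D(E))/(z-E)|$ is concave on the band, because $D-D(E)$ has only real zeros. At the upper edge $E_+$ its derivative is at least $-1/(E_+-E)$, because $D$ is monotone on the band. Between $E$ and $E_+$ it thus decreases by at most $1$, so that
\[
(E_+-E)|D'(E)|\le e\,|D(E_+)-D(E)|.
\]
Adding the same inequality for the lower edge gives $W|D'(E)|\le4e$. Finally $|D'(E)|=2|\sin\ph|/|\eps'(\ph)|$, and $2e<6$.
\end{proof}

\subsection{The Limiting Ring}

On $L^2(\R/\pi\Z,d\xi/\pi)$ consider the operator
\begin{equation}\label{L}
\mathcal LF(\xi)=\frac12\int_0^\pi\frac{F(\xi)-F(\zeta)}{|\sin(\xi-\zeta)|}\,d\zeta .
\end{equation}
The identity $\sin^2m\omega/\sin\omega=\sum_{j=1}^m\sin(2j-1)\omega$ shows that $e_m(\xi)=e^{2im\xi}$ is an eigenfunction with eigenvalue $\Psi_m$.

Fix $p>0$ and take three independent objects.
\begin{enumerate}
\item A L\'evy process $(\xi_t)_{0\le t\le p}$ on $\R/\pi\Z$, with generator $-\mathcal L$ and uniform starting point.
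\item A gamma process $(\Gamma_t)_{0\le t\le p}$, the increasing L\'evy process with $\E e^{-s\Gamma_t}=(1+s)^{-t}$.
\item A fair coin, which chooses $\Theta\in\R/2\pi\Z$ among the two angles equal to $\xi_0-\xi_p$ modulo $\pi$.
\end{enumerate}
The angle $\Theta$ has the density $1+2\sum_{m\ge1}e^{-p\Psi_m}\cos2m\theta$ with respect to $d\theta/2\pi$. The series is indeed an integrable function, since its coefficients are convex and decrease to zero.

Define the purely atomic matrix measure $\mu(dt)=\n_{\xi_t}\n_{\xi_t}^T\,d\Gamma_t$. The analogue of (\ref{D}) is the entire function
\begin{equation}\label{Dlim}
\mathcal D(z)=\sum_{n\ge0}(-z)^n\int_{0<t_1<\dots<t_n<p}\tr\big[k_\Theta\,J\mu(dt_n)\cdots J\mu(dt_1)\big].
\end{equation}
The limiting level is the even, periodic, continuous solution of $\mathcal D(\eps(\ph))=2\cos\ph$ with $\eps(\Theta)=0$. For $p=1$, the only case in which we need it, its existence and uniqueness are shown in Section IV\,B. For $p=1$ let $\E_*$ be the expectation with the weight $2\sin^2\Theta/(1-e^{-2})$, and set
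\begin{equation}\label{Phi}
\Ploc(\ph)=\E_*\Bigg[\frac{\overline{\eps'(\theta)\eps'(\theta+\ph)}}{\overline{\eps'(\theta)^2}}\Bigg].
\end{equation}

\section{The Confined Transfer Operator}

We shall write $S^{-p}$ as a superposition of exponentials $e^{-uS}$. By (\ref{S}), each of these is a product along the walk (\ref{walk}), and is governed by a transfer operator. In this Section $c,C,\eta$ are positive constants, which may change from line to line. All estimates are locally uniform in $E\in\mathcal O$. The reason is that Lemma \ref{smooth} is locally uniform and the law of $T_j$ is continuous in $E$ in total variation.

\subsection{General Properties}

Write $g=k_\alpha\,{\rm diag}(e^{r/2},e^{-r/2})\,k_{-\xi}$ with $r\ge0$. Then $\frac12\tr g^Tg=\cosh r$, and Haar measure is $dg=\sinh r\,dr\,d\alpha\,d\xi$. The vector $x(g)=e^{r/2}\n_\alpha$ is defined up to sign, and $g=x\,\n_\xi^T+O(e^{-r/2})$. Hence, for $h$ in a compact subset of $G$,
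\begin{equation}\label{polar}
x(hg)=\pm hx(g)+O(e^{-r}|x|),\qquad \xi(hg)=\xi(g)+O(e^{-r}).
\end{equation}
We also need a consequence of the hyperbolic law of cosines.
\begin{itemize}
\item[(H)] Let $h$ be uniform on $\{r\le d\}$, $d\ge3$. The density of $(\alpha',r')=(\alpha,r)(hg)$ with respect to $\sinh r'\,dr'd\alpha'$ is at most $Ce^{-r}$. It vanishes for $|r-r'|>d$, and it is at least $ce^{-r}$ for $|r-r'|\le2$.
\end{itemize}
A function has \emph{type} $m\in\frac12\Z$ if $f(gk_\theta)=e^{-2im\theta}f(g)$. The projection on type $m$ is denoted by $\Pi_m$. For integer $m$, a function of type $m$ is $e^{2im\xi}$ times a function of $(\alpha,r)$.

Apart from compact support, the assumptions on the disorder enter through the next lemma, proved in the Appendix.

\begin{lemma}\label{smooth}
(a) Weight the law of $(v_1,v_2,v_3)$ by a $C^1$ function $w$, and take the image measure under $T_3T_2T_1$. Right translation by $h$ changes it by at most $C\|w\|_{C^1}\|h-1\|^{1/3}$ in total variation.

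(b) For $n\ge9$, the product $T_n\cdots T_1$ has a continuous, compactly supported density $q_n$ on $G$. On any given compact set, $q_n$ is strictly positive for all large $n$.
\end{lemma}

Let $Pf(g)=\langle f(Tg)\rangle$, where $T$ has the law of $T_1$. The same formula defines $P$ on even functions of $x\in\R^2\setminus\{0\}$. There we use the coordinates $x=\pm e^{r/2}\n_\alpha$, $r\in\R$, and measure H\"older norms locally in $(\alpha,r)$.

On continuous functions that are homogeneous of degree $-1+2is$, the operator $P$ depends analytically on $s$. By Lemma \ref{smooth}, $P^3$ maps these functions into H\"older functions, so it is compact. For real degree, a power of $P$ has a strictly positive kernel. The Krein--Rutman theorem and analytic perturbation theory give, for small $s$, a simple leading eigenvalue $\rho(s)$ with a H\"older eigenfunction $F_s$. We normalize $F_s$ to have mean one on the unit circle. Then $F_0>0$, and $F_{-s}$ is the complex conjugate of $F_s$ for real $s$. Comparison with (\ref{Lam}) gives $\rho(s)=e^{\Lambda(-1+2is)}$.

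Integration over the unit circle is a $G$-invariant pairing between the degrees $-1+2is$ and $-1-2is$. Moreover $T^{-1}=\Sigma T\Sigma$, where $\Sigma$ exchanges the two coordinates. Hence $\rho(s)=\rho(-s)$. With $\rho=\rho(0)$,
\begin{equation}\label{lam}
\lambda(s):=\rho(s)/\rho=\exp\big(-\tfrac12\sigma^2s^2+O(s^4)\big),\qquad\sigma^2=4\Lambda''(-1).
\end{equation}

The operator $\bar PF=P(F_0F)/(\rho F_0)$ is Markov, commutes with dilations, and changes $r$ by a bounded amount. The functions $Y_s=F_s/F_0$ satisfy $\bar PY_s=\lambda(s)Y_s$. The real function $\ell=-i\partial_sY_s|_{s=0}$ equals $r$ plus a function of $\alpha$, and $\bar P\ell=\ell$. Thus $\ell$ is a martingale, and $\sigma^2$ is its asymptotic variance. Lemma \ref{smooth}(b) bounds its conditional variance over a fixed number of steps from below, so $\sigma^2>0$. Since $\Lambda$ is convex, $\Lambda'(-1)=0$ and $\Lambda(0)=0$, we also get $\Lambda(-1)<0$.

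The transfer operator is
\begin{equation}\label{A}
A_R=\rho^{-1}\kappa_RP,\qquad \kappa_R=e^{-u\cosh r},\qquad u=e^{-R}.
\end{equation}
It confines $r$ essentially to $[0,R]$. We need its leading eigenvalue up to $o(R^{-3})$. This requires the effective positions of both ends of the interval up to $o(1)$.

\subsection{Boundary Layers}

The first lemma is the source of universality. The effective position of the inner end depends on the disorder, but its dependence on the type does not.

\begin{lemma}\label{inner}
There is a constant $b_0$ with the following property. For every integer $m$, the equation $Pf_m=\rho f_m$ has a solution of type $m$ of the form
\[
f_m(g)=e^{2im\xi}F_0(x)\big(\ell(x)+b_0-\Psi_m+\chi_m(g)\big),\qquad\chi_m=O(e^{-\eta r}).
\]
Moreover $f_0\asymp(1+r)e^{-r/2}$.
\end{lemma}

\begin{proof}
We use matrix coefficients of the principal series, as in the local limit theory of random walks on $G$ \cite{Bou}:
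\[
f_m(g)=\frac{(-1)^m}2\int_0^\pi F_0(g\n_\zeta)e^{2im\zeta}\,d\zeta .
\]
This function has type $m$ and solves the equation.

Put $\zeta=\xi+\pi/2+\omega$ with $|\omega|\le\pi/2$. Then $F_0(g\n_\zeta)\le CF_0(x)/|\sin\omega|$. For $|\omega|\ge e^{-r/2}$ it equals $F_0(x)|\sin\omega|^{-1}(1+O(e^{-\eta r}))$. Therefore
\[
\frac{e^{-2im\xi}f_m-f_0}{F_0(x)}=\frac12\int_{-\pi/2}^{\pi/2}\frac{e^{2im\omega}-1}{|\sin\omega|}\,d\omega+O(e^{-\eta r})=-\Psi_m+O(e^{-\eta r}).
\]
In $f_0$, take the direction of $g\n_\zeta$ as integration variable:
\[
f_0=\frac{e^{-r/2}}2\int_{-\pi/2}^{\pi/2}\frac{F_0(\n_{\alpha+\omega})\,d\omega}{\sqrt{\sin^2\omega+e^{-2r}\cos^2\omega}}
=F_0(x)\big(r+\beta(\alpha)+O(e^{-\eta r})\big).
\]
The second equality, with a continuous $\beta$, follows by subtracting $F_0(\n_\alpha)$ in the numerator and using H\"older continuity. Letting $r\to\infty$ in $Pf_0=\rho f_0$ and using (\ref{polar}) shows that $r+\beta$ is $\bar P$-invariant. Then $r+\beta-\ell$ is an invariant function of $\alpha$ alone. It is a constant $b_0$, since $\rho$ is simple.
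\end{proof}

Near the outer end we use $y=e^{-R/2}x$. There $\kappa_R=\kappa(y)(1+O(e^{-R}))$, with $\kappa(y)=e^{-|y|^2/2}$. The next lemma is proved in the Appendix.

\begin{lemma}\label{outer}
There is a constant $b_1$ such that the equation $f_\infty=\kappa\bar Pf_\infty$ on $\R^2\setminus\{0\}$ has a solution
\[
f_\infty=\kappa\,(b_1-\ell)+\chi,\qquad\chi=O(e^{-\eta|r|}).
\]
The local H\"older norm of $\chi$ is $O(1+|r|)$.
\end{lemma}

\subsection{Approximate Eigenfunctions}

Put $f_0^*(g)=f_0(\Sigma g\Sigma)$. This function has type $0$ and satisfies $\langle f_0^*(T^{-1}g)\rangle=\rho f_0^*(g)$. We give $L^2(G)$ the equivalent norm
\[
\|f\|^2=\int|f/f_0|^2\,d\nu,\qquad d\nu=f_0f_0^*\,dg,
\]
with inner product $(\cdot,\cdot)$. Acting on $f/f_0$, the operator $P/\rho$ is Markov and preserves $\nu$. Hence $A_R$ is a contraction.

For $l\ge1$ and $F\in L^2(\R/\pi\Z)$ define
\[
\iota_lF=c_0R^{-1/2}F(\xi)\,F_0(x)\sin(l\pi r/R)\,\mathbf 1_{r\le R},\qquad\iota=\iota_1 .
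\]
The ratio $f_0^*/f_0$ tends to a function of $\alpha$ as $r\to\infty$. We can thus choose $c_0$ so that, as $R\to\infty$, the maps $\iota_l$ become isometries with mutually orthogonal ranges. Put $b=b_0+b_1$.

\begin{lemma}\label{quasi}
Fix integers $m$ and $l\ge1$, and let $s=l\pi/(R+b-\Psi_m)$. There is a function $U$ of type $m$ such that, as $R\to\infty$,
\[
\|U-\iota_le_m\|\to0,\qquad\|A_RU-\lambda(s)U\|=O(R^{-7/2}).
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(s)$, $\ell_m=\ell+b_0-\Psi_m$ and $s'=(-1)^{l+1}s$. Since $\lambda$ is real, $Y={\rm Im}(e^{is(b_0-\Psi_m)}Y_s)$ satisfies $\bar PY=\lambda Y$. By the choice of $s$, we also have $Y(x)=(-1)^l\,{\rm Im}(e^{-isb_1}Y_s(y))$. Both imaginary parts are odd functions of $s$, so in local H\"older norm
\begin{align*}
Z_0&:=Y-s\ell_m(x)=O(s^3(1+|r|)^3),\\
Z_1&:=Y-s'(b_1-\ell(y))=O(s^3(1+|r-R|)^3).
\end{align*}
Take
\[
U=c_0R^{-1/2}e^{2im\xi}F_0(x)\,U^\flat,\qquad U^\flat=\kappa(y)Y(x)+s\chi_m(g)+s'\chi(y).
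\]
The first assertion is clear.

Let $\tilde P$ be $P/\rho$ conjugated by $e^{2im\xi}F_0(x)$. On a function of $x$, by (\ref{polar}), $\tilde P-\bar P$ is $O(e^{-\eta r})$ times the local H\"older norm. By Lemma \ref{inner}, $\ell_m+\chi_m$ is $\tilde P$-invariant.

For $r\le R/2$ we may replace $\kappa_R$ and $\kappa$ by $1$ and drop $\chi$, at a cost $O(e^{-\eta R})$. Then $U^\flat=Z_0+s(\ell_m+\chi_m)$, and
\[
(\tilde P-\lambda)U^\flat=(\tilde P-\bar P)Z_0+s(1-\lambda)\chi_m=O(s^3e^{-\eta r}).
\]
For $r\ge R/2$ we may replace $\kappa_R\tilde P$ by $\kappa\bar P$ and drop $\chi_m$, at a cost $O(e^{-\eta r})$. Then $U^\flat=\kappa Z_1+s'f_\infty$, and
\[
(\kappa\bar P-\lambda)U^\flat=\kappa\bar P\big((\kappa-1)Z_1\big)+s'(1-\lambda)\chi=O(s^3e^{-\eta|r-R|}).
\]
Since $F_0^2\,dg\le C\,dr\,d\alpha\,d\xi$, the norm of the error is $O(R^{-1/2}s^3)$.
\end{proof}

\subsection{The Spectral Gap}

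We next show that these modes exhaust the top of the spectrum. Put $c_*=\pi^2\sigma^2/2$ and $n_R=\lceil R^2\rceil$.

\begin{lemma}\label{gap}
For integer $m$, as $R\to\infty$,
\[
\Big\|A_R^{n_R}\Pi_m-\sum_{l\ge1}e^{-c_*l^2}(\iota_le_m,\cdot)\,\iota_le_m\Big\|\to0 .
\]
For $m\notin\Z$, $\|A_R^n\Pi_m\|\le Ce^{-cn}$ uniformly in large $R$.
\end{lemma}

\begin{proof}
\emph{Dissipation.} Let $\mathcal C=\{r\le3\}$, and choose $n_*$ with $q_{n_*}>0$ on $\mathcal C$. Acting on $\tilde f=f/f_0$, the operator $Q=(A_R^*)^{n_*}$ is a sub-Markov kernel with $\nu Q\le\kappa_R\nu$. For $r(g)\le R$, the measure $Q(g,\cdot)$ dominates $c$ times the law of $hg$, with $h$ uniform on $\mathcal C=\mathcal C^{-1}$. Therefore
\begin{equation}\label{diss}
\|f\|^2-\|Qf\|^2\ge\int(1-\kappa_R)|\tilde f|^2d\nu+\int\big(Q|\tilde f|^2-|Q\tilde f|^2\big)d\nu\ge c\,\mathcal E(f),
\end{equation}
where
\[
\mathcal E(f)=\int_{r\ge R-3}|\tilde f|^2d\nu+\int_{r\le R}d\nu(g)\iint_{\mathcal C^2}|\tilde f(hg)-\tilde f(h'g)|^2\,dh\,dh'.
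\]
If $m\notin\Z$, then $\tilde f(-g)=-\tilde f(g)$, so $\tilde f(hg)$ has mean zero over $\mathcal C$. Hence $\mathcal E(f)\ge c\|f\|^2$, which proves the second assertion.

\emph{Compactness.} Let $m$ be an integer and $\tilde f=e^{2im\xi}w(\alpha,r)$. For $1\le j<\lfloor R\rfloor$, let $w_j$ be the $\nu$-mean of $w$ over $I_j=\{|r-j|\le1\}$, and put $w_j=0$ for larger $j$. We have $\nu(I_j)\asymp j^2$, and consecutive sets $I_j$ overlap. By (H) and (\ref{polar}),
\[
\sum_{1\le j<\lfloor R\rfloor}\Big(\int_{I_j}|w-w_j|^2d\nu+j^2|w_{j+1}-w_j|^2\Big)\le C\mathcal E(f)+Cm^2\int e^{-2r}|w|^2d\nu .
\]
When $m=0$, Hardy's inequality $\sum|w_j|^2\le4\sum j^2|w_{j+1}-w_j|^2$ then gives
\[
\int(1+r)^{-2}|w|^2d\nu\le C\mathcal E(f).
\]
This bound holds for every $m$, because $|f|$ has type $0$ and $\mathcal E(|f|)\le\mathcal E(f)$. It absorbs the term with $m^2$.

Let $\Xi(r)$ interpolate the numbers $jw_j$ linearly, with $\Xi(0)=\Xi(R)=0$. Since $f_0=F_0(x)(r+O(1))$, the last two displays give
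\[
\int|\Xi'|^2dr\le C\mathcal E(f),\qquad\|f-e^{2im\xi}F_0(x)\Xi(r)\|^2\le C\mathcal E(f).
\]
Expanding $\Xi$ in a sine series, we obtain
\begin{equation}\label{comp}
{\rm dist}\big(f,\ {\rm span}\{\iota_le_m:l\le l_0\}\big)^2\le C(1+R^2/l_0^2)\,\mathcal E(f).
\end{equation}

\emph{Conclusion.} Let $f$ be a unit vector of type $m$, and $f^{(n)}=(A_R^*)^nf$. Since $A_R$ is a contraction, Lemma \ref{quasi} gives, uniformly in $f$ and in $n\le n_R$,
\begin{equation}\label{coef}
(\iota_le_m,f^{(n)})=e^{-c_*l^2n/R^2}(\iota_le_m,f)+o(1).
\end{equation}
Fix $\delta>0$. Summing (\ref{diss}) along the sequence shows that $\mathcal E(f^{(n)})\le C/(\delta R^2)$ for some $n\in[(1-\delta)n_R,n_R]$. By (\ref{comp}) and (\ref{coef}),
\[
\|f^{(n_R)}\|^2\le\|f^{(n)}\|^2\le\sum_{l\le l_0}e^{-2(1-\delta)c_*l^2}|(\iota_le_m,f)|^2+\frac C{\delta l_0^2}+o(1).
\]
Let $R\to\infty$, then $l_0\to\infty$, then $\delta\to0$. The components (\ref{coef}) of $f^{(n_R)}$ thus exhaust its norm, uniformly in $f$. This is the adjoint of the first assertion.
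\end{proof}

\subsection{Long Products}

To probe the phase of the Bloch wave as well as its intensity, we allow an anisotropic weight. For a positive definite $2\times2$ matrix $B$ put
\[
A_{R,B}=\rho^{-1}e^{-\frac u2\tr(Bg^Tg)}P,\qquad\lambda_R=\exp\big(-c_*/(R+b)^2\big).
\]
By Lemma \ref{smooth}(b) and (H), the Hilbert--Schmidt norm satisfies, for $R\ge0$ and all $m$,
\begin{equation}\label{HS}
\|A_R^9\Pi_m\|_{HS}^2\le C\int_0^\infty\kappa_R^2\,dr\le C(1+R).
\end{equation}

\begin{proposition}\label{long}
Let $n,R\to\infty$ with $\pi^2\sigma^2n/R^3\to t\in(0,\infty)$.

(a) For integer $m$, $\lambda_R^{-n}A_R^n\Pi_m-e^{-t\Psi_m}(\iota e_m,\cdot)\,\iota e_m\to0$ in trace norm. For $m\notin\Z$, $\lambda_R^{-n}A_R^n\Pi_m\to0$ in trace norm.

(b) The operators $\lambda_R^{-n}A_{R,B}^n$ are uniformly bounded on $L^2(G)$. For every $F\in L^2(\R/\pi\Z)$,
\[
\big\|\lambda_R^{-n}A_{R,B}^n\,\iota F-\iota\,e^{-t(\mathcal L+\log\n_\xi^TB\n_\xi)}F\big\|\to0 .
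\]
\end{proposition}

\begin{proof}
(a) Let $m$ be an integer. By Lemma \ref{gap}, $A_R^{n_R}\Pi_m$ has a simple isolated eigenvalue near $e^{-c_*}$. Its Riesz projection $\Pi$ is within $o(1)$ of $(\iota e_m,\cdot)\,\iota e_m$, and $\|A_R^{n_R}(\Pi_m-\Pi)\|\le e^{-3c_*}$.

The projection commutes with $A_R$, so $A_R\Pi=\lambda\Pi$ for some number $\lambda$. Applying $\Pi$ to the estimate of Lemma \ref{quasi} with $l=1$, and using (\ref{lam}), gives
\[
\lambda=\exp\big(-c_*/(R+b-\Psi_m)^2+O(R^{-7/2})\big).
\]
Hence $(\lambda/\lambda_R)^n\to e^{-t\Psi_m}$. By (\ref{HS}), the trace norm of $\lambda_R^{-n}A_R^n(\Pi_m-\Pi)$ is $O(Re^{-cR})$. For $m\notin\Z$, use (\ref{HS}) and the second part of Lemma \ref{gap}.

(b) First let $B=1$. Write $f^\sharp(g)$ for the $L^2$ norm of $\theta\mapsto f(gk_\theta)$. Minkowski's inequality gives $(A_R^nf)^\sharp\le A_R^nf^\sharp$. Hence $\|A_R^n\|\le\|A_R^n\Pi_0\|\le C\lambda_R^n$. The convergence holds for trigonometric polynomials by (a), and extends by density.

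In general write $B=d\,hh^T$ with $d>0$ and $h\in G$, and put $\mathcal R_hf(g)=f(gh)$. This bounded operator commutes with $P$, so
\[
A_{R,B}=\mathcal R_hA_{R-\log d}\mathcal R_h^{-1}.
\]
A bounded shift of $R$ changes $\iota$ by $o(1)$, and $(\lambda_{R-\log d}/\lambda_R)^n\to d^{-t}$.

Let $\xi'$ be the direction of $h^T\n_\xi$, and $a_\xi=|h^T\n_\xi|$. Then $gh=\pm a_\xi x\,\n_{\xi'}^T+O(e^{-r/2})$. It follows that
\[
\|\mathcal R_h\iota F-\iota\pi_hF\|\to0,\qquad\pi_hF(\xi):=a_\xi^{-1}F(\xi').
\]
Since $\n_\xi^TB\n_\xi=d\,a_\xi^2$, it remains to check that
\begin{equation}\label{conf}
\pi_h\mathcal L\pi_h^{-1}=\mathcal L+\log a_\xi^2 .
\end{equation}
This is the conformal covariance of the logarithmic Laplacian, familiar from the work of Beckner \cite{Beck}. To verify it, write for smooth $F$
\[
\mathcal LF(\xi)=\lim_{\delta\to0}\Big(F(\xi)\log\frac2\delta-\frac12\int_{|\zeta-\xi|>\delta}\frac{F(\zeta)\,d\zeta}{|\sin(\xi-\zeta)|}\Big).
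\]
We have $d\zeta'=a_\zeta^{-2}d\zeta$ and $|\sin(\xi-\zeta)|=a_\xi a_\zeta|\sin(\xi'-\zeta')|$. The integral therefore commutes with $\pi_h$, except that the cutoff $\delta$ becomes $\delta/a_\xi^2$. This gives (\ref{conf}) on smooth functions, which form a core preserved by the unitary operator $\pi_h$.
\end{proof}

\section{The Localized Limit}

\subsection{Statistics of the Bloch Wave}

Fix $p>0$. Let $\Q_N$ be the joint law of the disorder, of $g_0$ and of a variable $u=e^{-R}>0$, obtained by weighting with
\[
Z_N^{-1}\,\el\,(\sin\theta)^{-2}\,u^{p-1}e^{-uS}\,du ,
\]
where $Z_N$ is the normalization. Under $\Q_N$, the variable $uS$ has the gamma law of shape $p$. By (\ref{Vell}),
\begin{equation}\label{VQ}
V_{N,p}[f]=\frac{2^pZ_N}{2\pi\Gamma(p)}\,\Q_N\big[\sin^2\theta\,(f(\theta)+f(-\theta))\big].
\end{equation}
Given $0=t_0<t_1<\dots<t_L=p$, divide the sites $0\le j<N$ into blocks according to $t_{i-1}\le pj/N<t_i$. Let $n_i$ be the length of block $i$, and let $\mu_i$ be the sum of $\frac u2g_j^Tg_j$ over it.

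\begin{proposition}\label{law}
Put $R_*=(\pi^2\sigma^2N/p)^{1/3}$. Then
\[
Z_N=(4+o(1))\,e^{pb}\Big(\frac{2\pi R_*}{3p}\Big)^{1/2}\rho^Ne^{-3pR_*/2}.
\]
Under $\Q_N$, $R/R_*\to1$ in probability, and $(\theta,\mu_1,\dots,\mu_L)$ converges in law to
\[
\big(\Theta,\ \mu([t_0,t_1)),\dots,\mu([t_{L-1},t_L))\big).
\]
\end{proposition}

\begin{proof}
Let $B_1=1$ and $B_2,\dots,B_L\ge1$. At fixed $u$ we have the trace formula
\begin{equation}\label{trace}
\Big\langle\el\,\frac{e^{-2im\theta}}{4\sin^2\theta}\prod_ie^{-\tr B_i\mu_i}\Big\rangle=\rho^N\Tr\big[A_{R,B_1}^{n_1}\cdots A_{R,B_L}^{n_L}\Pi_m\big].
\end{equation}
Indeed, let $w(g,v)$ be the product of exponentials along the walk started at $g$. The kernel of $\rho^NA_{R,B_1}^{n_1}\cdots A_{R,B_L}^{n_L}$ at $(g,g')$ is $q_N(g'g^{-1})\langle w(g,v)\,|\,M=g'g^{-1}\rangle$. The trace is obtained by putting $g'=gk_\theta$ and integrating against $e^{-2im\theta}dg\,d\theta/2\pi$. Then (\ref{trace}) follows from Weyl's formula
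\[
\int_{\rm ell}F(M)\,dM=\int_0^{2\pi}\frac{d\theta}{2\pi}\,4\sin^2\theta\int_GF(gk_\theta g^{-1})\,dg .
\]
To justify the use of the diagonal, cut the product after nine steps. On type $m$ both factors are Hilbert--Schmidt, by (\ref{HS}). We use the version of the conditional expectation obtained by composing their kernels.

Let $\tau(R)=\Tr[A_R^N\Pi_0]$, so that $Z_N=4\rho^N\int e^{-pR}\tau(R)\,dR$. For $R_*/2\le R\le2R_*$, Proposition \ref{long}(a) gives, uniformly,
\[
\tau(R)=(1+o(1))\lambda_R^N=(1+o(1))\exp\Big(-\frac{pR_*^3}{2(R+b)^2}\Big).
\]
Laplace's method, with its saddle at $R+b=R_*$, gives the stated value for this part of the integral.

For $R>2R_*$ we have $\tau(R)\le CR$, by (\ref{HS}). For $R<R_*/2$ put $u_1=e^{-R_*/2}$. Since $S\ge N$, formula (\ref{trace}) gives $\tau(R)\le e^{-(u-u_1)N}\tau(R_*/2)$. Both ranges thus contribute $O(R_*e^{-2pR_*})$, which is negligible. This proves the first two assertions.

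Now divide (\ref{trace}) by $\rho^N\tau(R)$, with $R/R_*\to1$. Then $\pi^2\sigma^2n_i/R^3\to t_i-t_{i-1}$. Apply Proposition \ref{long}(a) to the first block and Proposition \ref{long}(b) to the others. We find
\[
\Q_N\Big[e^{-2im\theta}\prod_ie^{-\tr(B_i-1)\mu_i}\Big]\to\Big(e_m,\ \prod_{i=1}^Le^{-(t_i-t_{i-1})(\mathcal L+\log\n_\xi^TB_i\n_\xi)}e_m\Big)
\]
for integer $m$. The limit is $0$ for $m\notin\Z$.

These are the values of the same transform in the limiting ring. Averaging over the gamma process produces the factors $\exp(-\int_{t_{i-1}}^{t_i}\log\n_{\xi_t}^TB_i\n_{\xi_t}\,dt)$, and the Feynman--Kac formula then gives the matrix element above. The coin removes the terms with $m\notin\Z$. Since $\sum_i\tr\mu_i=uS$ is tight, $(\theta,\mu_2,\dots,\mu_L)$ converges in law.

To include $\mu_1$, split off an initial block $[0,\delta)$. By cyclic symmetry the mean trace of its matrix is $\delta+o(1)$. Let $\delta\to0$.
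\end{proof}

Theorem \ref{T1} follows by inserting Proposition \ref{law} into (\ref{VQ}), and using (\ref{lam}) and $\E\sin^2\Theta=(1-e^{-2p})/2$.

\subsection{Spectral Correlations}

From now on $p=1$. We prove Theorem \ref{T2} in three steps.

\emph{Convergence of the discriminant.} Consider an ordered product of factors $1-zw_aJ\n_{\xi_a}\n_{\xi_a}^T$, with total matrix $\mu_i=\sum_aw_a\n_{\xi_a}\n_{\xi_a}^T$. We have
\[
\|J\n_{\xi_b}\n_{\xi_b}^TJ\n_{\xi_a}\n_{\xi_a}^T\|=|\sin(\xi_b-\xi_a)|,\qquad\det\mu_i=\sum_{a<b}w_aw_b\sin^2(\xi_b-\xi_a).
\]
By the Cauchy--Schwarz inequality, the product differs from $1-zJ\mu_i$ by at most $|z|^2e^{|z|\tr\mu_i}\tr\mu_i\sqrt{\det\mu_i}$. By (\ref{D}), therefore,
\[
\big|D(E+uz)-\tr\big[k_\theta(1-zJ\mu_L)\cdots(1-zJ\mu_1)\big]\big|\le2|z|^2e^{|z|uS}\,uS\sum_i\sqrt{\det\mu_i}.
\]
The same bound holds for $\mathcal D$. In the limiting ring, bound each determinant by the product of the diagonal entries in a basis containing $\n_{\xi_{t_{i-1}}}$. This gives
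\[
\Big(\sum_i\sqrt{\det\mu([t_{i-1},t_i))}\Big)^2\le\Gamma_1\sum_i\int_{t_{i-1}}^{t_i}\sin^2(\xi_t-\xi_{t_{i-1}})\,d\Gamma_t .
\]
The right side tends to zero in probability with the mesh, because $\xi$ is stochastically continuous and independent of $\Gamma$. Together with Proposition \ref{law}, this shows that $(\theta,uS,D(E+u\,\cdot))$ converges in law to $(\Theta,\Gamma_1,\mathcal D)$, locally uniformly in $z$.

\emph{Convergence of the level.} By Skorokhod's theorem we may assume that this convergence is almost sure. Lemma \ref{band} gives
\begin{equation}\label{ratio}
|\eps'(\ph)/\eps'(\theta)|\le18/|\sin\theta| .
\end{equation}
The rescaled levels $(\eps-E)/u$ are thus uniformly Lipschitz. Any limit point is even, vanishes at $\Theta$, and solves $\mathcal D(\eps(\ph))=2\cos\ph$.

The relation $D'\eps'=-2\sin\ph$ and the Lipschitz bound show that $\mathcal D'(\eps(\ph))\ne0$ for $\ph\notin\pi\Z$. By the implicit function theorem the solution is unique, so the limiting level is well defined. The derivatives converge boundedly, and locally uniformly off $\pi\Z$.

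By (\ref{Cell}), $C_N(\ph,E)/C_N(0,E)$ is the mean of $(\eps'(\theta+\ph)+\eps'(\theta-\ph))/2\eps'(\theta)$ under $\Q_N$ reweighted by $\sin^2\theta$. The weighted integrand is bounded, by (\ref{ratio}), and $\Theta$ has no atoms. Hence, whenever $\ph_N\to\ph$,
\begin{equation}\label{Clim}
\frac{C_N(\ph_N,E)}{C_N(0,E)}\to\E_*\Big[\frac{\eps'(\Theta+\ph)+\eps'(\Theta-\ph)}{2\eps'(\Theta)}\Big].
\end{equation}

\emph{The law of the flux.} Call $\hat\eps=(\eps-\eps(\pi/2))/W$ the \emph{shape} of a level. Give $\Theta$ an independent random sign. We claim that
\begin{equation}\label{reroot}
\text{under $\E_*$, given $\hat\eps$, the angle $\pm\Theta$ has the law }\ \frac{\hat\eps'(\theta)^2}{\overline{\hat\eps'^2}}\,\frac{d\theta}{2\pi}.
\end{equation}
Fix $E_0\in\mathcal O$. In the finite ring, choose the disorder, a level $k$ and a flux $\theta$ with the weight $\eps_k'(\theta)^2e^{-N^2|\eps_k(\theta)-E_0|}\,d\theta$. This is a mixture of the fixed-energy laws above, with weights $C_N(0,E)e^{-N^2|E-E_0|}dE$.

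We have $C_N(0,E)\le1$ everywhere, and $C_N(0,E)\ge e^{-CN}$ near $E_0$. The mixture therefore concentrates near $E_0$. By local uniformity, $(\hat\eps_k,\theta)$ converges in law to $(\hat\eps,\pm\Theta)$ under $\E_*$.

Moreover $W\le12u/(uS|\sin\theta|)\le N^{-3}$ with probability tending to one. On such a band the exponential weight is constant up to a factor $1+O(1/N)$. Thus (\ref{reroot}) holds in the finite ring up to $o(1)$ in total variation. It passes to the limit, since the derivatives of the shapes converge in $L^2$.

By (\ref{reroot}), the right side of (\ref{Clim}) equals (\ref{Phi}). This proves Theorem \ref{T2}. It also identifies the profile (\ref{prof}):
\begin{equation}\label{Kshape}
\mathcal K_1(\theta)=\E_*\big[\hat\eps'(\theta)^2/\,\overline{\hat\eps'^2}\big],\qquad\theta\notin\pi\Z .
\end{equation}

\subsection{Avoided Crossings}

As in \cite{G}, the singularity comes from branch points close to the real axis. We shall read their distribution from the explicit function $\mathcal K_1$. By Lemma \ref{band}, $\overline{\hat\eps'^2}$ lies between two positive absolute constants.

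\begin{lemma}\label{edge}
On $|\theta|\le3\pi/4$ the limiting shape can be written as
\[
\hat\eps(\theta)=h\sqrt{\gamma^2+\theta^2}+\varrho(\theta),\qquad0\le\gamma\le1 .
\]
Here either $h=0$ or $c\le|h|\le C$. The function $\varrho$ is even, and $\varrho''$ is bounded and Lipschitz with constant $C$. The constants are not random. The same holds around $\theta=\pi$.
\end{lemma}

\begin{proof}
For a band of any finite ring put $\hat D(z)=D(\eps(\pi/2)+Wz)$. Lemma \ref{band} and (\ref{Dbound}) give $|\hat D(z)|\le2e^{12|z|}$. The pairs $(\hat D,\hat\eps)$ thus have a compact closure, which contains the limiting pair. On this closure, $\hat D-y$ has only real zeros for $|y|\le2$, by Hurwitz's theorem. Also $|\hat D'(\hat\eps(\theta))|\ge\frac23|\sin\theta|$, so $\hat\eps$ is uniformly smooth away from $\pi\Z$.

Let $z_0=\hat\eps(0)$. The zero of $\hat D-2$ at $z_0$ is at most double, since otherwise $\hat D-2+\delta$ would have nonreal zeros for small $\delta>0$. If it is double, $\hat D''(z_0)<0$, because $\hat D<2$ inside the band. By compactness, $\hat D''(z_0)<-c$ whenever $|\hat D'(z_0)|$ is below a sufficiently small fixed threshold. Above the threshold, $\hat\eps$ is uniformly smooth near $0$, and we take $h=0$.

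Below the threshold, $\hat D$ has a nondegenerate maximum near $z_0$, of value $2\cosh\gamma$ with $\gamma$ small. There $2\cosh\gamma-\hat D(z)=\zeta(z)^2$, where $\zeta$ is a conformal coordinate with uniform bounds. Thus $\zeta(\hat\eps(\theta))^2=2\cosh\gamma-2\cos\theta$. The right side is $\gamma^2+\theta^2$ times a nonvanishing analytic function of $\theta^2$. Separating the even and odd parts of $\zeta^{-1}$ gives, near $0$,
\[
\hat\eps(\theta)=G_0(\theta^2)+G_1(\theta^2)\sqrt{\gamma^2+\theta^2},
\]
with uniformly bounded analytic $G_0,G_1$ and $|G_1|\ge c$. Take $h=G_1(-\gamma^2)$. The remainder is an analytic function plus an analytic multiple of $(\gamma^2+\theta^2)^{3/2}$, which has a uniformly bounded third derivative.
\end{proof}

The branch points are at $\theta=\pm i\gamma$. Let $\mathsf N(d\gamma)=\E_*[h^2/\,\overline{\hat\eps'^2};\,\gamma\in d\gamma]$ be their weighted distribution.

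\begin{lemma}\label{BP}
As $\delta\to0$, $\mathsf N([0,\delta])\sim a\delta^2/2$, where $a=e^{-\gamma_{\rm E}}/(1-e^{-2})$. The same holds for the branch points over $\theta=\pi$.
\end{lemma}

\begin{proof}
We have $e^{-\Psi_m}=e^{-\gamma_{\rm E}}/(4m)+O(m^{-2})$. By (\ref{prof}), as $\theta\downarrow0$,
\[
\mathcal K_1(\theta)/\theta^2=a\log(1/\theta)+{\rm const}+o(1).
\]
On the other hand, (\ref{Kshape}) and Lemma \ref{edge} give
\[
\frac{\mathcal K_1(\theta)}{\theta^2}=\E_*\Big[\Big(\frac h{\sqrt{\gamma^2+\theta^2}}+\frac{\varrho'(\theta)}\theta\Big)^2\Big/\,\overline{\hat\eps'^2}\Big],
\]
and $\varrho'(\theta)/\theta$ converges boundedly. It follows first that $\mathsf N([0,\delta])=O(\delta^2\log(1/\delta))$, so that $\int\gamma^{-1}\mathsf N(d\gamma)<\infty$. Since $|h|\le Ch^2$, the terms containing $\varrho$ then converge by dominated convergence. Hence
\[
\int\frac{\mathsf N(d\gamma)}{\gamma^2+\theta^2}=a\log(1/\theta)+{\rm const}+o(1).
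\]
Subtract this relation at $\theta=t\delta$ from the same relation at $\theta=\delta$. The measures $\mathsf N_\delta(I)=\delta^{-2}\mathsf N(\delta I)$ then satisfy
\[
\int\frac{\mathsf N_\delta(dx)}{(x^2+1)(x^2+t^2)}\to\frac{a\log t}{t^2-1}=\int_0^\infty\frac{a\,x\,dx}{(x^2+1)(x^2+t^2)},\qquad t>1 .
\]
By the continuity theorem for Stieltjes transforms, $\mathsf N_\delta\to a\,x\,dx$ vaguely on $[0,\infty)$. The argument at $\theta=\pi$ is the same, since $\mathcal K_1$ has period $\pi$.
\end{proof}

\subsection{Curvatures and the Singularity}

We now prove Theorem \ref{T3}. Since $\mathsf N(\{0\})=0$ at both edges, the limiting level is almost surely smooth.

\emph{The second-order term.} Let $\hat\Gamma(dt)=d\Gamma_t/\Gamma_1$, and put
\[
X=\iint\cos\big(\Theta+2(\xi_{\max(s,t)}-\xi_{\min(s,t)})\big)\,\hat\Gamma(ds)\,\hat\Gamma(dt).
\]
Evaluating the first traces in (\ref{Dlim}) gives
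\[
\mathcal D(z)=2\cos\Theta+z\Gamma_1\sin\Theta+\tfrac14z^2\Gamma_1^2(X-\cos\Theta)+O(z^3).
\]
Differentiating $\mathcal D(\eps)=2\cos\ph$ twice, we find $\eps''(\Theta)/\eps'(\Theta)=X/\sin\Theta$. By (\ref{reroot}),
\begin{equation}\label{curv}
\E_*\big[\,\overline{\eps''^2}/\,\overline{\eps'^2}\,\big]=\frac{\E X^2}{\E\sin^2\Theta},\qquad\E\sin^2\Theta=e^{-1}\sinh1 .
\end{equation}

The square $X^2$ involves four times sampled from $\hat\Gamma$, which determine two intervals. Let $l$ be the length of their symmetric difference. Since $\Psi_1=2$, the average over $\xi$ of the product of the two cosines is
\[
\tfrac12\big(e^{-2l}+e^{-2(1-l)}\big)=e^{-1}\cosh(1-2l).
\]
The length $l$ depends only on those times that are sampled an odd number of times.

The measure $\hat\Gamma$ is the Dirichlet process with parameter one. The coincidences among four samples are therefore distributed as the cycles of a uniform permutation of four objects, and the distinct values are independent and uniform \cite{Pit}. This gives the following table.
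\[
\begin{array}{c|c|c|c}
\text{times of odd multiplicity}&\text{probability}&\text{law of }l&\text{mean of }\cosh(1-2l)\\\hline
0&9/24&l=0&\cosh1\\
2&14/24&2(1-l)\,dl&\sinh1\\
4&1/24&12\,l(1-l)^2\,dl&3(\cosh1-\sinh1)
\end{array}
\]
In particular (\ref{curv}) is finite. By (\ref{Phi}), $\Ploc$ is then of class $C^2$, with
\begin{equation}\label{second}
-\Ploc''(0)=\frac{12\cosh1+11\sinh1}{24\sinh1}=\frac{11}{24}+\frac{\coth1}2 .
\end{equation}

\emph{The third-order term.} By (\ref{Phi}),
\[
2\big(\Ploc''(\ph)-\Ploc''(0)\big)=\E_*\Big[\,\overline{(\hat\eps''(\theta+\ph)-\hat\eps''(\theta))^2}\Big/\,\overline{\hat\eps'^2}\Big].
\]
Let $\ph\downarrow0$ and consider the half circle $|\theta|\le\pi/2$. By Lemma \ref{edge}, the increment of $\hat\eps''$ is $h$ times the increment of $B_\gamma(\theta)=\gamma^2(\gamma^2+\theta^2)^{-3/2}$, up to $O(\ph)$. Put
\[
\Omega(x)=\int_\R(B_x(\theta+1)-B_x(\theta))^2d\theta\le C\min(x^{-1},x^{-3}).
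\]
Extending the $\theta$-integral of the main term to $\R$ costs $O(\ph^2)$. By scaling and Lemma \ref{BP}, the main term contributes
\[
\frac1{2\pi\ph}\int\Omega(\gamma/\ph)\,\mathsf N(d\gamma)=\frac{a\ph}{2\pi}\int_0^\infty x\,\Omega(x)\,dx+o(\ph).
\]
The bound $\mathsf N([0,\delta])\le C\delta^2$ controls both ends of this integral. By the Cauchy--Schwarz inequality, the remaining terms are $O(\ph^{3/2})$.

The Fourier transform of $B_x$ is $2|k|xK_1(|k|x)$, where $K_1$ is the modified Bessel function, and $\int_0^\infty y^3K_1(y)^2dy=2/3$. Plancherel's theorem gives
\[
\int_0^\infty x\,\Omega(x)\,dx=\frac1{2\pi}\int_\R4\sin^2(k/2)\,\frac8{3k^2}\,dk=\frac83 .
\]
The other half circle contributes the same amount. Therefore
\begin{equation}\label{third}
\Ploc''(\ph)-\Ploc''(0)=\frac{4a}{3\pi}|\ph|+o(|\ph|).
\end{equation}
Integrating twice and using (\ref{second}) proves Theorem \ref{T3}.

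\section{Conclusions}

For the Anderson ring, under the assumptions of the Introduction, the disorder fixes the size of the velocity correlation but has no influence on its limiting shape. The reason is a symmetry. The disorder acts on $SL_2(\R)$ from the left, while the phase and the normalization of the Bloch wave are probed from the right. Apart from $\rho$ and $\sigma$, all that remains of the disorder is the shift $b$ of the confining interval, and this cancels from normalized quantities.

In terms of the Fourier coefficients $c_n$ of $\Ploc$, equation (\ref{third}) reads $\sum_nn^2c_n(1-\cos n\ph)\sim4a|\ph|/3\pi$. This is an averaged form of the $n^{-4}$ law of \cite{G}. We have not proved the asymptotics of the individual coefficients. Likewise, Lemma \ref{BP} is an integrated form of the linear density of branch points argued for in that paper.

By Theorem \ref{T1}, the exponential decay rate is the same for all moments of order greater than one, while the coefficient of $N^{1/3}$ grows as $p^{2/3}$. Over a limited range of $N$, this would look like a decay length that decreases with the order. Such behaviour was seen numerically in \cite{TBF} for the curvature at zero flux, a quantity that we have not treated.

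The limiting ring refers only to wells and bottlenecks, and not to the number of channels. We therefore conjecture that $\Ploc$ is also the limit for real periodic band matrices of any fixed width. A proof would have to control the closed channels.

\section{Appendix}

\emph{Proof of Lemma \ref{smooth}.} With $a_j=E-v_j$,
\[
T_3T_2T_1=\begin{pmatrix}a_1a_2a_3-a_1-a_3&1-a_2a_3\\a_1a_2-1&-a_2\end{pmatrix}.
\]
Thus $(a_1,a_2,a_3)$ are coordinates on $\{g_{22}\ne0\}$. In them, Haar measure is proportional to $|a_2|\,da_1da_2da_3$.

(a) Let $\delta=\|h-1\|$ be small. On bounded sets with $|a_2|\ge\delta^{1/3}$, right translation by $h$ is within $O(\delta/a_2^2)=O(\delta^{1/3})$ of the identity in $C^1$. It therefore changes a density of bounded variation by $O(\delta^{1/3})$ in $L^1$. The remaining region has mass $O(\delta^{1/3})$.

(b) The density $q_3$ is $O(1/|a_2|)$, so it belongs to $L^{3/2}(G)$. It depends continuously on $E$ in that space. By Young's inequality $q_6\in L^3$. Hence $q_n$ is jointly continuous in $g$ and $E$ for $n\ge9$.

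Since $E\in\mathcal O$, some $T$ in the support has an elliptic ninth power. The open set $\{q_9>0\}$ therefore meets the elliptic matrices, and contains one of finite order. Consequently some $q_n$ is positive in a neighbourhood of the identity. Since $G$ is connected, the powers of this neighbourhood eventually cover any compact set. The relation $q_{n+1}(g)=\langle q_n(T^{-1}g)\rangle$ extends the conclusion to all large $n$. \qed

\medskip
\emph{Proof of Lemma \ref{outer}.} For small $\eta>0$ the function $Y=Y_{-i\eta}\asymp e^{\eta r}$ satisfies $\bar PY=\lambda Y$, with $\lambda=\lambda(-i\eta)>1$. For a large constant $C$, the bounded function $U=C-Y\mathbf 1_{r<0}$ satisfies
\[
(1-\kappa\bar P)U\ge c\min(1,e^{\eta r}).
\]
Indeed, for $r$ below a fixed negative value the left side is $(\lambda-1)Y+(1-\kappa)(C-\lambda Y)$. Above that value, the term $C(1-\kappa)$ dominates. By telescoping, $\sum_n(\kappa\bar P)^n$ maps $\min(1,e^{\eta r})$ to a bounded function. Hence
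\[
\chi_*=\sum_{n\ge0}(\kappa\bar P)^n\,\kappa\bar P\big((1-\kappa)\ell\big)
\]
is bounded, and $f_\infty=-\kappa\ell+\chi_*$ solves $f_\infty=\kappa\bar Pf_\infty$. The equation shows that $f_\infty=O(\kappa)$ for $r\ge0$. It also shows that $\bar P\chi_*-\chi_*=O(e^{\eta r})$ for $r\le0$.

It remains to prove that $\chi_*$ approaches a constant exponentially fast as $r\to-\infty$. Let ${\rm osc}(L)$ be its oscillation on $\{r\le-L\}$. Start the $\bar P$-chain in $\{r\le-L-L_0\}$, and stop it when it first reaches $r\ge-L-L_0$. This happens almost surely, because $\ell$ is a martingale with bounded increments that does not converge. The stopped chain lies in a slab of fixed width.

Run the chain for a fixed number of further steps. By Lemma \ref{smooth}(b) and dilation invariance, the final laws from any two starting points then have a common part of mass $c>0$. If $L_0$ is a large enough constant, the whole path stays in $\{r\le-L\}$. Optional stopping for $Y$ bounds the expected sum of $e^{\eta r}$ along the path by $Ce^{-\eta L}$. Therefore
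\[
{\rm osc}(L+L_0)\le(1-c)\,{\rm osc}(L)+Ce^{-\eta L}.
\]
It follows that $\chi_*=b_1+O(e^{\eta r})$, with a smaller $\eta$.

The H\"older bound follows from $f_\infty=(\kappa\bar P)^3f_\infty$ and Lemma \ref{smooth}(a), applied with the weight $w=\kappa(x)\kappa(T_1x)\kappa(T_2T_1x)$. \qed

\end{document}
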